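# Entropy Concentration without the Local Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short elementary proof of Grünwald's strong conditional limit theorem: conditioned on an empirical moment constraint, the first $o(n)$ of $n$ i.i.d. outcomes are asymptotically a sample from the Maximum Entropy distribution. The proof uses no characteristic functions, no central limit theorem, local or global, and no Stirling formula. It treats lattice and continuous constraints together, in every dimension and under the original hypotheses. For $m$ outcomes it gives the bound $O(\sqrt{m/n})$ in total variation.

## 1 Introduction

One argument for Jaynes' Maximum Entropy (MaxEnt) Principle is that, for large samples, it agrees with ordinary conditioning. Van Campenhout and Cover (1981) established this agreement for a single outcome. The main theorem of Grünwald (2008, Theorem 4.3) extends it to any number of outcomes that is small compared with the sample size. That paper describes the proof, which it defers to Grünwald (2001), as a much longer version of an argument based on the local central limit theorem.

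Here we show that no normal approximation is needed. Section 2 explains why, Section 3 fixes the setting, and Section 4 gives the proof and compares it with earlier work.

## 2 Informal Overview

**The Conditional Limit Theorem.** Let $X_1,X_2,\dots$ be i.i.d. according to a prior $Q$, and suppose we learn that $n^{-1}\sum_{i=1}^nT(X_i)=\tilde t$. Subtracting $\tilde t$ from $T$, we assume throughout that $\tilde t=0$. The constraint then reads $S_n=0$, where $S_j=\sum_{i=1}^jT(X_i)$.

Let $\tilde P$ be the MaxEnt distribution, and let $f_j$ be the density of $S_j$ under $\tilde P$. By Bayes' rule, the conditional distribution of $X_1,\dots,X_m$ has density

$$
\frac{f_{n-m}(-S_m)}{f_n(0)} \tag{1}
$$

with respect to $\tilde P^m$. The theorem says that the two distributions merge when $m/n\to0$.

**The Usual Proof.** The simplest earlier proof known to us shows that (1) tends to $1$ by finding exact asymptotics for its numerator and denominator. This takes a few lines once the local central limit theorem is granted, but that theorem contains all the difficulty. Its standard proof needs Fourier inversion, an expansion and a Gaussian bound for the characteristic function near the origin, and estimates away from the origin that differ between the lattice and continuous cases.

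**Our Proof.** We only show that, apart from a negligible remainder, (1) is *bounded* for $m=\lfloor n/2\rfloor$. Hence whatever is unlikely for half the sample under $\tilde P$ remains unlikely given the constraint.

This suffices. Cut the half sample into blocks of length $m=o(n)$. Under $\tilde P$, the fraction of blocks lying in a set $\mathcal A$ is close to $\tilde P^m(\mathcal A)$, so the same is true given the constraint. By symmetry, the conditional mean of this fraction is the conditional probability of $\mathcal A$.

Since any constant will do, the bound on (1) can be crude. A sum of $n/2$ terms contains, with overwhelming probability, a number of fair coin tosses proportional to $n$. The peak of their binomial distribution bounds the numerator from above. By Chebyshev's inequality, a fixed fraction of the same peak bounds the denominator from below. The peak cancels and never has to be evaluated.

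## 3 Mathematical Preliminaries

**The Sample Space and the Constraint.** Let $Q$ be a distribution on $\mathcal X\subseteq\mathbf R^l$, and let $T:\mathcal X\to\mathbf R^k$ be measurable. As in Grünwald (2008), $T$ has one of two forms.

- *Lattice form:* each coordinate of $T$ takes its values in an arithmetic progression. In this case "density" means probability mass function.
- *Regular continuous form:* under $Q$, the vector $T$ has a bounded continuous Lebesgue density.

**Maximum Entropy.** We assume Grünwald's two conditions throughout.

**Condition 1:** For some $\beta\in\mathbf R^k$, the number $Z=E_Q[e^{-\beta\cdot T}]$ is finite, and the distribution $d\tilde P=Z^{-1}e^{-\beta\cdot T}dQ$ satisfies $E_{\tilde P}[T]=0$.

**Condition 2:** The covariance matrix of $T$ under $\tilde P$ exists and is invertible.

We write $\sigma^2=E_{\tilde P}|T|^2$, so that $E_{\tilde P}|S_n|^2=n\sigma^2$.

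**Conditioning.** Let $g_j$ and $f_j$ be the $j$-fold convolutions of the densities of $T$ under $Q$ and $\tilde P$, respectively. Thus

$$
f_j(y)=Z^{-j}e^{-\beta\cdot y}g_j(y). \tag{2}
$$

Only those $n$ with $f_n(0)>0$ are considered. In the lattice case this means $Q(S_n=0)>0$. In the continuous case, (8) below shows that it holds for all large $n$. For $j<n$ and a bounded measurable function $F$ of $X_1,\dots,X_j$, Bayes' rule and (2) give

$$
E_Q[F\mid S_n=0]=\frac{E_Q[F\,g_{n-j}(-S_j)]}{g_n(0)}
=\frac{E_{\tilde P}[F\,f_{n-j}(-S_j)]}{f_n(0)}. \tag{3}
$$

These conditional distributions are consistent as $j$ varies, and they are exchangeable. In the continuous case the $g_j$ are bounded and continuous, so (3) is the continuous version of the conditional expectation, which is the version Grünwald uses. By Tonelli's theorem, all convolution identities below hold at every point.

**Fair Coins.** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{-\frac12,\frac12\}^k$. In the lattice case put $U=0$. In the continuous case let $U$ be uniform on $[-\frac12,\frac12)^k$ and independent of the $\xi_i$. For an integer $N\ge1$, let $b$ be the density of

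$$
B=\xi_1+\dots+\xi_{2N}+U.
$$

Then $b(z)=\prod_{i=1}^k4^{-N}\binom{2N}{N+z_i}$ for $z\in\mathbf Z^k$, and in the continuous case $b$ is constant on each cube $z+[-\frac12,\frac12)^k$. The maximum of $b$ is $b(0)$, so $b(0)\ge(2N+1)^{-k}$. For $0\le j\le N$ we have $\binom{2N}{N+j}/\binom{2N}{N}=\prod_{i=1}^j\bigl(1-\frac{j}{N+i}\bigr)$. Hence, for every positive integer $K\le N$,

$$
b(y)\ge(1-K/N)^{kK}\,b(0)\qquad\text{for } y\in[-K,K]^k, \tag{4}
$$

where $y$ is restricted to $\mathbf Z^k$ in the lattice case.

The next lemma finds such coins in the sample. It applies an invertible linear map to $T$, which affects neither the hypotheses, nor $\tilde P$, nor the constraint.

**Lemma 3.1.** *After an invertible linear transformation of $T$, there are an integer $r\ge1$, a number $\varepsilon\in(0,1)$ and a point $a\in\mathbf R^k$ such that*

$$
f_r=\varepsilon u+(1-\varepsilon)v, \tag{5}
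$$

*where $u$ is the density of $a+\xi_1+U$ and $v$ is a density. In the continuous case $r=1$. In the lattice case, $S_n\in\mathbf Z^k$ almost surely whenever $f_n(0)>0$.*

**Proof.** For (5) it suffices to arrange $f_r\ge\varepsilon u$. In the continuous case $u$ is uniform on $a+[-1,1)^k$. The continuous function $f_1$ is bounded away from zero on some cube, and we rescale so that this cube has side $2$.

In the lattice case, let $D_j$ be the set of differences of two points in the support of $S_j$. Since $0\in D_j=-D_j$ and $D_i+D_j=D_{i+j}$, these sets increase to a group. This group lies in a lattice and spans $\mathbf R^k$ by Condition 2, so in suitable coordinates it is $\mathbf Z^k$. This gives the last assertion.

Some $D_j$ now contains all the unit vectors $e_i$, so the support of $S_j$ contains pairs $a_i,\ a_i+e_i$ for $i=1,\dots,k$. The support of $S_{kj}$ then contains $\sum_i a_i+\{0,1\}^k$, and we take $r=kj$. ∎

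## 4 The Concentration Theorems

All constants in this section depend only on $Q$ and the constraint.

**Theorem 4.1 (the concentration phenomenon for half the sample).** *Let $T$ be of lattice or regular continuous form, and let Conditions 1 and 2 hold. There are $C,\gamma>0$ such that, for all large $n$ and every measurable function $F$ of $X_1,\dots,X_{\lfloor n/2\rfloor}$ with values in $[0,1]$,*

$$
E_Q[F\mid S_n=0]\le C\,E_{\tilde P}[F]+e^{-\gamma n}. \tag{6}
$$

**Proof.** Put $h=\lfloor n/2\rfloor$, $L=\lfloor(n-h)/r\rfloor$ and $N=\lfloor\varepsilon L/4\rfloor$, so that $N$ grows linearly in $n$. By (5),

$$
f_{n-h}=\bigl(\varepsilon u+(1-\varepsilon)v\bigr)^{*L}*f_1^{*(n-h-rL)}.
$$

Expanding the power gives a mixture in which the number $J$ of factors $u$ is binomial with parameters $L$ and $\varepsilon$. Each term with $J\ge2N$ is the density of $B$ plus an independent vector. By the binomial tail bound of Hoeffding (1963), the other terms have total weight $\delta\le\Pr(J\le\varepsilon L/2)\le e^{-\varepsilon^2L/2}$. Thus

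$$
f_{n-h}=(1-\delta)\,b*\nu+\delta\rho, \tag{7}
$$

where $\nu$ is a probability distribution and $\rho$ is the normalized mixture of the terms with $J<2N$. We use (7) to bound both parts of the last fraction in (3), with $j=h$.

*The denominator.* Let $W$ have distribution $f_h*\nu$ and be independent of $B$. For large $n$ we have $\delta\le\frac12$, so convolving (7) with $f_h$ gives

$$
f_n(y)\ge\tfrac12E[b(y-W)]\qquad\text{for all }y.
$$

That is, the density of $B+W$ is at most twice that of $S_n$. Since $B$ is bounded and has mean zero,

$$
E|W|^2\le E|B+W|^2\le2n\sigma^2.
$$

In the lattice case it also follows that $B+W$, and hence $W$, lies in $\mathbf Z^k$ almost surely. Let $K=\lceil2\sigma\sqrt n\,\rceil$. Chebyshev's inequality gives $\Pr(|W|\le K)\ge\frac12$, so by (4),

$$
f_n(0)\ge\tfrac14(1-K/N)^{kK}\,b(0)\ge c\,b(0). \tag{8}
$$

Here $c>0$ is a constant, because $K/N\to0$ and $K^2/N$ is bounded.

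*The numerator.* Since $b*\nu\le b(0)$ and $0\le F\le1$, equation (7) gives

$$
E_{\tilde P}[F\,f_{n-h}(-S_h)]\le b(0)\,E_{\tilde P}[F]+\delta\,(f_h*\rho)(0). \tag{9}
$$

We claim that $(f_h*\rho)(0)\le Mn$ for a constant $M$. In the lattice case this is clear, as the left side is a probability.

In the continuous case, $f_h*\rho$ is a mixture of convolutions $\phi_1*\dots*\phi_n$ with each $\phi_i\in\{f_1,u,v\}$. By (2) and (5), these three densities are bounded by a constant $M$ on $H=\{y:\beta\cdot y\ge0\}$. The value of such a convolution at $0$ is the integral of $\prod_i\phi_i(y_i)$ over $y_1+\dots+y_n=0$, with any $n-1$ of the $y_i$ as integration variables. Vectors that sum to zero cannot all lie outside $H$. The region where $y_i\in H$ contributes at most $M$, as we see by bounding $\phi_i$ and integrating out the other factors. Summing over $i$ proves the claim.

Dividing (9) by (8), and using $b(0)\ge(2N+1)^{-k}$, we obtain

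$$
E_Q[F\mid S_n=0]\le c^{-1}E_{\tilde P}[F]+c^{-1}Mn(2N+1)^k\,\delta.
$$

Since $\delta$ is exponentially small in $n$, this proves (6). ∎

**Example 4.2.** In Jaynes' Brandeis dice problem, a fair die is conditioned to average $4.5$. The MaxEnt probabilities of the two highest faces are $\tilde p(5)\approx0.24$ and $\tilde p(6)\approx0.35$. Lemma 3.1 holds with $r=1$ and $\varepsilon=2\tilde p(5)$: about 48% of the throws can be regarded as fair coin tosses between $5$ and $6$. The other throws leave a discrepancy of order $\sqrt n$. By (4), the coins are as likely, up to a constant factor, to cancel this discrepancy as to produce their most probable total.

Theorem 4.1 is one-sided and loses a constant factor. Averaging over blocks removes both limitations.

**Theorem 4.3 (Main Theorem: the strong conditional limit theorem).** *Under the hypotheses of Theorem 4.1, for all large $n$, all $1\le m\le n/2$ and all measurable $\mathcal A\subseteq\mathcal X^m$,*

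$$
\bigl|Q^m(\mathcal A\mid S_n=0)-\tilde P^m(\mathcal A)\bigr|\le(C+1)\sqrt{m/n}.
$$

*In particular, if $m_n/n\to0$, then the total variation distance between $Q^{m_n}(\cdot\mid S_n=0)$ and $\tilde P^{m_n}$ tends to zero.*

**Proof.** The first half of the sample contains $d=\lfloor n/(2m)\rfloor\ge n/(4m)$ disjoint blocks of length $m$. Let $R$ be the fraction of these blocks that lie in $\mathcal A$. Under $\tilde P$ the blocks are independent, so $R$ has mean $p=\tilde P^m(\mathcal A)$ and variance at most $1/(4d)\le m/n$. Given the constraint, $R$ has mean $Q^m(\mathcal A\mid S_n=0)$, by exchangeability. Theorem 4.1 with $F=|R-p|$ yields

$$
\bigl|Q^m(\mathcal A\mid S_n=0)-p\bigr|\le E_Q\bigl[\,|R-p|\ \big|\ S_n=0\bigr]\le C\sqrt{m/n}+e^{-\gamma n}.
$$

For large $n$ the last term is at most $n^{-1/2}$. ∎

Convergence in total variation covers every sequence of measurable sets and every uniformly bounded sequence of measurable test functions. It therefore includes the weak convergence asserted in Grünwald's theorem.

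**Related Results.** Conclusions in total variation go back a long way. Zabell (1980) obtained rates for one outcome. For smooth one-parameter exponential families with uniformly bounded standardized fourth moments, Diaconis and Freedman (1988) found the sharp order $m/n$, which is better than our bound under those stronger hypotheses. Rabenoro (2017) extends their approach to independent vectors using Edgeworth expansions, and the recent work of Zhu (2026) uses local central limit theorems. Cator and Ferrari (2026) avoid such theorems by stochastic monotonicity, for fixed $m$ and log-concave distributions on the nonnegative integers.

Each of our ingredients has a predecessor.

- *The change of measure.* Equation (3) is classical, and Grünwald (2008) uses the same passage from $Q$ to $\tilde P$. His Theorem 4.1 is a lattice counterpart of (6) for the whole sample, with a factor of order $n^{k/2}$ in place of $C$.
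- *The half sample.* That half of a random walk bridge has bounded density with respect to the free walk is folklore. It is usually deduced from the local central limit theorem.
- *The blocks.* Spreading one global bound over exchangeable blocks is the idea of Csiszár (1984), who works with relative entropy. Applied to the whole sample in the lattice case, it costs $-\log f_n(0)$, which is of order $\log n$, and so reaches $m=o(n/\log n)$. Dembo and Zeitouni (1996) obtain sharp block lengths by combining Csiszár's method with refined large deviation estimates.
- *The coins.* Decomposition (5) is the Bernoulli part extraction of McDonald (1979) and Davis and McDonald (1995); see Szewczak and Weber (2022) for its history. There it is combined with the central limit theorem and normal approximation of the binomial distribution to prove a local limit theorem.

Our contribution is the combination: after averaging over blocks, the coins and Chebyshev's inequality suffice, and both normal approximations can be dropped.

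This also avoids an obstacle to the usual proof. In the continuous case, the uniform local limit theorem can fail under the hypotheses of Theorem 4.3. To see this, let $w$ be a continuous density on $\mathbf R$ consisting of half a standard normal density together with triangular bumps of mass $\kappa j^{-4}$ on the intervals $[j,j+e^{-j}]$, $j\ge1$. Let $Q$ have density proportional to $e^{-x}w(x)$, which is bounded and continuous, and let $T(x)$ be $x$ minus the mean of $w$. Conditions 1 and 2 hold with $\beta=-1$, and $\tilde P$ has density $w$. Under $\tilde P$, the sum $S_n$ falls in an interval of length $ne^{-j}$ with probability at least $(\kappa j^{-4})^n$. Letting $j\to\infty$ shows that every $f_n$ is unbounded. The half-space argument after (9) covers such cases.

## References

- E. Cator and P. A. Ferrari (2026). Gibbs conditioning principle for log-concave independent random variables. *Markov Processes and Related Fields* 32, 63–77.
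- I. Csiszár (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. *Annals of Probability* 12, 768–793.
- B. Davis and D. McDonald (1995). An elementary proof of the local central limit theorem. *Journal of Theoretical Probability* 8, 693–701.
- A. Dembo and O. Zeitouni (1996). Refinements of the Gibbs conditioning principle. *Probability Theory and Related Fields* 104, 1–14.
- P. Diaconis and D. A. Freedman (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *Journal of Theoretical Probability* 1, 381–410.
- P. Grünwald (2001). Strong entropy concentration, coding, game theory and randomness. Technical report, EURANDOM.
- P. Grünwald (2008). Entropy concentration and the empirical coding game. *Statistica Neerlandica* 62, 374–392. Theorem numbers refer to arXiv:0809.1017.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.
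- D. R. McDonald (1979). On local limit theorem for integer valued random variables. *Teoriya Veroyatnostei i ee Primeneniya* 24, 607–614.
- D. Rabenoro (2017). Asymptotic distribution of independent random vectors given their sum. arXiv:1711.09994.
- Z. Szewczak and M. Weber (2022). Classical and almost sure local limit theorems. arXiv:2208.02700.
- J. M. Van Campenhout and T. M. Cover (1981). Maximum entropy and conditional probability. *IEEE Transactions on Information Theory* 27, 483–489.
- S. L. Zabell (1980). Rates of convergence for conditional expectations. *Annals of Probability* 8, 928–941.
- Z. Zhu (2026). Equivalence of canonical and microcanonical ensembles for Euclidean lattices. arXiv:2607.23526.
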